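# A density criterion for lower semi-continuity of the Pareto solution map under quasiconvex perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the efficient solution map of a quasiconvex semi-infinite vector optimization problem whose objective and constraints are perturbed within the quasiconvex class. The map is lower semi-continuous if every efficient solution is a limit of strong Slater points and the strict solutions are dense among the efficient ones. This weakens both hypotheses of a theorem of Chuong. Our main results concern the converse. The two conditions are necessary for every problem with at most two criteria. They are necessary for any number of criteria if the ordering cone is simplicial and at most one component of the objective fails to be semistrictly quasiconvex. For every non-simplicial cone, necessity of the density condition fails, already for a linear objective and one convex constraint.

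*Keywords:* Quasiconvex semi-infinite vector optimization; Efficient solution map; Lower semi-continuity; Strict solution; Simplicial cone

## 1. Introduction

Throughout, $K\subset\mathbb R^m$ is a closed convex pointed cone with $\operatorname{int}K\neq\emptyset$, and $y\preceq_K y'$ means $y'-y\in K$. A map $f:\mathbb R^n\to\mathbb R^m$ is *$K$-quasiconvex* when all the sets $\{x\mid f(x)\preceq_K y\}$ are convex. Fix a nonempty index set $T$. Let $P$ consist of the pairs $p=(f,g)$ in which $f$ is continuous and $K$-quasiconvex, and $g:\mathbb R^n\times T\to\mathbb R$ is continuous and quasiconvex in its first variable. Each $p\in P$ defines the problem

$$\min\nolimits_K f(x)\quad\text{subject to}\quad x\in C(p):=\{x\mid g(x,t)\le0\ \ \forall t\in T\}.$$

We give $P$ the metric of [3]. Thus $(f^k,g^k)\to(f,g)$ exactly when, for every bounded $E\subset\mathbb R^n$, $f^k\to f$ uniformly on $E$ and $g^k\to g$ uniformly on $E\times T$.

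The *section* at a point $x\in C(p)$ is the closed convex set

$$\Sigma_p(x):=\{z\in C(p)\mid f(z)\preceq_K f(x)\}.$$

The point $x$ is an *efficient solution*, written $x\in\mathcal S(p)$, if $f$ is constant on $\Sigma_p(x)$. It is a *strict solution* if $\Sigma_p(x)=\{x\}$. The closure of the set of strong Slater points is

$$C_0(p):=\operatorname{cl}\{x\mid \sup\nolimits_{t\in T}g(x,t)<0\}.$$

Chuong [3, Theorem 3.1] proved that $\mathcal S$ is lower semi-continuous (lsc) at $p$ under two hypotheses. By Remark 2.1 and Lemma 2.2 below, they amount to the following.

(i) Every feasible point belongs to $C_0(p)$.

(ii) Every efficient solution is strict.

Sufficient conditions in related settings appear in [6] for convex problems, in [8,11] for other classes of semi-infinite vector problems, and in [1] for set optimization. Characterizations are known for compact feasible sets when *all continuous* perturbations of the objective are admitted. Xiang and Zhou [14], Xiang and Yin [15], and Chuong, Huy and Yao [4] express lower semi-continuity through the presence of small fibres of the objective near each efficient solution. Necessity in that larger class does not give necessity in $P$, where far fewer perturbations are available. Even adding a linear term may destroy quasiconvexity; see [9].

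Our aim is to replace (i) and (ii) by weaker conditions and to examine when these are necessary. The conditions are:

**(A)** Every efficient solution belongs to $C_0(p)$.

**(B)** The strict solutions are dense in $\mathcal S(p)$.

They are sufficient for every cone and every $p\in P$. This part combines the small-fibre idea of [4,14,15] with the convexity argument of [3].

The converse statements are the main contribution and are, to our knowledge, new. Conditions (A) and (B) characterize lower semi-continuity at every $p\in P$ when $m\le2$. They do so for all $m$ when $K$ is simplicial, for instance $K=\mathbb R^m_+$, and at most one component of $f$ is not semistrictly quasiconvex. Moreover, the simplicial cones are exactly those for which the characterization holds for all $K$-convex objectives in all dimensions $n$. Remark 3.3 states what remains open.

Section 2 collects the tools. Section 3 contains the main theorem, a formula for the lower limit of $\mathcal S$, and two examples.

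## 2. Preliminaries and auxiliary results

We write $\mathbb B$ for the closed Euclidean unit ball, $B(x,r)$ for an open ball, and $(a,b)$ for an open segment. Between vectors, $\le$ is the componentwise order and $<_{\rm lex}$ is the lexicographic order.

For $F:P\rightrightarrows\mathbb R^n$, the *lower limit* $\operatorname{Li}F(p)$ is the set of points $x$ such that $\operatorname{dist}(x,F(p_k))\to0$ whenever $p_k\to p$. This set is closed, and $F$ is lsc at $p$ exactly when $F(p)\subset\operatorname{Li}F(p)$. We use the following immediate fact without comment: if $p_k=(f^k,g^k)\to p$, $x_k\in C(p_k)$ and $x_k\to x$, then $x\in C(p)$ and $f^k(x_k)\to f(x)$.

A quasiconvex function $\phi$ is *semistrictly quasiconvex* if $\phi(a)<\phi(b)$ implies $\phi<\phi(b)$ on $(a,b)$. Convex functions have this property.

The cone $K$ is *simplicial* if a linear change of coordinates turns it into $\mathbb R^m_+$. This is automatic for $m\le2$. The *components* of $f$ are then taken in those coordinates, and $f$ is $K$-quasiconvex exactly when they are quasiconvex. For general $K$ we use a theorem of Benoist, Borwein and Popovici [2], which in our setting reads: *$f$ is $K$-quasiconvex if and only if $\ell\circ f$ is quasiconvex for every extreme direction $\ell$ of the positive polar cone $K^*$.*

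**Remark 2.1.** Let $e\in\operatorname{int}K$ and $h_{e,a}(y):=\min\{t\mid y\in a+te-K\}$. The second hypothesis of [3, Theorem 3.1] requires each $\bar x\in\mathcal S(p)$ to be the only minimizer of $h_{e,f(\bar x)}\circ f$ on $C(p)$. By efficiency the minimum is $0$, and the set of minimizers is $\Sigma_p(\bar x)$. That hypothesis is therefore (ii).

The first hypothesis of that theorem is the lower semi-continuity of $C$ at $p$. The next lemma identifies it with (i). The argument is standard for linear and convex systems [7,10].

**Lemma 2.2.** *For every $p\in P$, one has $\operatorname{Li}C(p)=C_0(p)$.*

**Proof.** A strong Slater point is feasible for all parameters near $p$, and $\operatorname{Li}C(p)$ is closed. This gives one inclusion. The other follows from $C(f,g+1/k)\subset C_0(p)$. □

**Lemma 2.3.** *Suppose that $x\in C(p)$ and that $\Sigma_p(x)$ lies in an open ball $O$. Let $p_k\to p$, $x_k\in C(p_k)$ and $x_k\to x$. For large $k$, the section $\Sigma_{p_k}(x_k)$ lies in $O$ and meets $\mathcal S(p_k)$.*

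**Proof.** For large $k$ we have $x_k\in O$. If infinitely many of the sections leave $O$, then by convexity they contain points of $\partial O$. A cluster point of these belongs to $\Sigma_p(x)\cap\partial O$, which is empty. So the sections eventually lie in $O$ and are compact. Take $\ell\in\operatorname{int}K^*$. Any minimizer of $\ell\circ f^k$ on $\Sigma_{p_k}(x_k)$ is efficient for $p_k$. □

**Lemma 2.4.** *If every neighborhood of every point of $\mathcal S(p)$ contains a section, then* (B) *holds.*

**Proof.** Let $O_0$ be an open ball meeting $\mathcal S(p)$. Suppose that an open ball $O_k$ meeting $\mathcal S(p)$ has been chosen. It contains a section, and that section contains an efficient solution $x_k$. In particular, $\Sigma_p(x_k)\subset O_k$.

Apply Lemma 2.3 with the parameter held fixed. It gives an open ball $O_{k+1}$, with center $x_k$ and radius less than $1/(k+1)$, such that

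$$\operatorname{cl}O_{k+1}\subset O_k,\qquad \Sigma_p(x)\subset O_k\quad\forall x\in C(p)\cap O_{k+1}.$$

The points $x_k$ converge to a feasible point $x$, and $\Sigma_p(x)\subset\bigcap_kO_k=\{x\}$. Hence $O_0$ contains a strict solution. □

Our perturbations will be built from finite chains of convex sets. Fix a closed ball $E$, a number $\varepsilon>0$ and a continuous quasiconvex function $\phi$.

An *$\varepsilon$-grid* for $\phi$ is a finite set of levels $t_0<\dots<t_q$ with $t_0<\min_E\phi$, $t_q\ge\max_E\phi$ and all $t_j-t_{j-1}<\varepsilon$. An *$\varepsilon$-chain* for $\phi$ is a finite family $\mathcal Q$ of compact convex subsets of $E$, totally ordered by inclusion, that contains $\{x\in E\mid\phi(x)\le t\}$ for every level $t$ of some $\varepsilon$-grid. We write $\mathcal Q[x]$ for the smallest member containing $x\in E$.

Given chains $\mathcal Q_1,\dots,\mathcal Q_m$, we say that $z$ *beats* $x$ if $z\in\mathcal Q_i[x]$ for every $i$ and $x\notin\mathcal Q_i[z]$ for some $i$.

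**Lemma 2.5.** *Let $K=\mathbb R^m_+$ and $p=(f,g)\in P$. Let $D\subset E$ be compact, and let $\mathcal Q_i$ be an $\varepsilon$-chain for $f_i$, $i=1,\dots,m$. Suppose that every point of $C(p)\cap D$ is beaten by a point of $C(p)\cap E$. Then there is $(f',g)\in P$ such that $|f_i'-f_i|<\varepsilon$ on $E$ for all $i$ and $\mathcal S(f',g)\cap D=\emptyset$.*

**Proof.** Fix $i$, and list the nonempty members of $\mathcal Q_i$ as $Q_0\subsetneq\dots\subsetneq Q_N=E$. Choose $a_0<\dots<a_N$ so that $a_k\in(t_{j-1},t_j]$, where $t_j$ is the first grid level whose sublevel set contains $Q_k$.

Put $s_i(x):=a_k$ when $\mathcal Q_i[x]=Q_k$. The sublevel set at $t_{j-1}$ is a smaller member of the chain, so it does not contain such an $x$. Hence $f_i(x)\in(t_{j-1},t_j]$, and $|s_i-f_i|<\varepsilon$ on $E$.

For $\lambda>0$ define

$$f_i^\lambda(x):=\max_{0\le k<N}\min\{a_{k+1},\ a_0+\lambda\operatorname{dist}(x,Q_k)\},$$

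with $f_i^\lambda:=a_0$ if $N=0$. This function is continuous and quasiconvex on $\mathbb R^n$. Suppose $s_i(x)=a_j$. The terms with $k\ge j$ equal $a_0$ at $x$, so $f_i^\lambda(x)\le a_j$. If $j\ge1$, then $x$ is at positive distance from $Q_{j-1}$.

Writing $s=(s_1,\dots,s_m)$, we conclude that $f^\lambda\le s$ on $E$, and that each $x\in E$ has an open neighborhood $V_x$ on which $f^\lambda\ge s(x)$ for all large $\lambda$. Shrink $V_x$ so that $f_i<s_i(x)+\varepsilon$ on it for all $i$.

Cover $E$ by finitely many $V_x$. Also cover $C(p)\cap D$ by finitely many $V_x$ with $x\in C(p)\cap D$. Take $\lambda$ large enough for all these neighborhoods, and set $f':=f^\lambda$. Then $|f_i'-f_i|<\varepsilon$ on $E$. Each $x'\in C(p)\cap D$ lies in some $V_x$ of the second cover, and a feasible point $z$ beating $x$ satisfies

$$f'(z)\le s(z)\le s(x)\le f'(x'),\qquad s(z)\ne s(x).$$

Thus $x'\notin\mathcal S(f',g)$. □

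**Lemma 2.6.** *Let $\phi=(\phi_1,\dots,\phi_r)$ have semistrictly quasiconvex components. For each $z$, the set $L:=\{x\mid\phi(x)<_{\rm lex}\phi(z)\}\cup\{z\}$ is convex.*

**Proof.** Take distinct $a,b\in L$ with $\phi(a)\le_{\rm lex}\phi(b)$, and let $x\in(a,b)$. If $\phi(a)=\phi(b)$, then neither point is $z$, and $\phi(x)\le\phi(b)<_{\rm lex}\phi(z)$. Otherwise let $i$ be the first index at which $\phi(a)$ and $\phi(b)$ differ. Then $\phi_j(x)\le\phi_j(b)$ for $j<i$, and $\phi_i(x)<\phi_i(b)$. Hence $\phi(x)<_{\rm lex}\phi(b)\le_{\rm lex}\phi(z)$. □

The functions produced by Lemma 2.5 have flat pieces. The last lemma shows that a linear relation among quasiconvex functions can rule out such pieces.

**Lemma 2.7.** *Let $L_0,\dots,L_q$, $q\ge2$, be linear forms on $\mathbb R^n$, any $q$ of which are linearly independent. Suppose that $\sum_i\alpha_iL_i=0$ with all $\alpha_i\neq0$. For every $R>0$ there is $\delta>0$ with the following property. If $\phi_0,\dots,\phi_q$ are continuous and quasiconvex, $\sum_i\alpha_i\phi_i=0$, and $|\phi_i-L_i|\le\delta$ on $(R+2)\mathbb B$ for all $i$, then every $\phi_i$ is semistrictly quasiconvex on $R\mathbb B$.*

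**Proof.** Put $W:=(R+1)\mathbb B$. For $x,x'\in W$,

$$L_i(x'-x)>2\delta\|x'-x\|\quad\Longrightarrow\quad\phi_i(x)\le\phi_i(x').\tag{2.1}$$

Indeed, for $d:=(x'-x)/\|x'-x\|$ we have $\phi_i(x-d)<\phi_i(x)$ and $x\in(x-d,x')$, so quasiconvexity applies.

By independence, there is $\mu>0$ and, for each $j$, a nonempty open subset $U_j$ of the unit sphere such that $\operatorname{sgn}(\alpha_i)L_i(d)>\mu$ for $d\in U_j$ and $i\ne j$. There is also $\kappa>0$ such that every $h\in\mathbb R^n$ splits as $h_0+h_1$ with $L_i(h_i)=0$ and $\|h_i\|\le\kappa\|h\|$ for $i=0,1$. Choose $\delta$ with

$$2\delta<\mu,\qquad 8\delta(8\kappa+1)<\min_i\|L_i\|.$$

*Step 1. If one $\phi_j$ is constant on an open ball in $W$, then all the $\phi_i$ are constant on it.* By (2.1), the functions $\alpha_i\phi_i$, $i\ne j$, are nondecreasing in each direction $d\in U_j$. Their sum is constant on the ball, so each of them is constant there in these directions. The directions span $\mathbb R^n$, which proves the assertion.

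*Step 2. Let $\phi_i$ be constant on $B(x,r)\subset W$, and let $L_i(h)=0$ and $\|h\|\le8\kappa r$. Then $\phi_i$ is constant on $B(x+h,r/4)$, provided that this ball lies in $W$.* Take a unit vector $\nu$ with $L_i(\nu)=\|L_i\|$, and put $x^\pm:=x\pm r\nu/2$. For $x'\in B(x+h,r/4)$, both $L_i(x^+-x')$ and $L_i(x'-x^-)$ exceed $r\|L_i\|/4$, while $\|x^\pm-x'\|\le(8\kappa+1)r$. By (2.1),

$$\phi_i(x^-)\le\phi_i(x')\le\phi_i(x^+)=\phi_i(x^-).$$

*Step 3. No $\phi_i$ is constant near a point $x\in R\mathbb B$.* Put $r_0:=1/(2\kappa+3)$. Suppose that one of the functions, and hence each, is constant on $B(x,r)$ with $r\le r_0$. Let $\|h\|<2r$, and split $h=h_0+h_1$ as above. Steps 2 and 1 show that all the functions are constant on $B(x+h_0,r/4)$. A second application shows that they are constant on $B(x+h,r/16)$. Both balls lie in $W$.

So the functions are locally constant, and therefore constant, on $B(x,2r)$. By iteration, $\phi_0$ is constant on $B(x,r_0)$. This gives $r_0\|L_0\|\le2\delta$, contrary to the choice of $\delta$.

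Finally, suppose that $a,b\in R\mathbb B$, $x\in(a,b)$ and $\phi_i(a)<\phi_i(b)=\phi_i(x)$. Let $x'$ be close to the midpoint of $x$ and $b$. Then $x'$ lies between $b$ and a point near $a$, so $\phi_i(x')\le\phi_i(b)$. Also $x$ lies between $x'$ and a point near $a$, so $\phi_i(x')\ge\phi_i(x)$. Thus $\phi_i$ is constant near the midpoint, contradicting Step 3. □

## 3. Lower semi-continuity of the Pareto solution map

**Theorem 3.1.**

(a) *For every $K$ and every $p\in P$, conditions* (A) *and* (B) *together imply that $\mathcal S$ is lsc at $p$. Condition* (A) *is always necessary.*

(b) *Let $K$ be simplicial and $p=(f,g)\in P$. Assume that $m\le2$, or that at most one component of $f$ is not semistrictly quasiconvex. Then $\mathcal S$ is lsc at $p$ if and only if* (A) *and* (B) *hold.*

(c) *Let $K$ be non-simplicial and $n=m+1$. There is $p=(f,g)\in P$ at which $\mathcal S$ is lsc although* (B) *fails. One can take $f$ linear, $g(\cdot,t)$ convex and independent of $t$, and $C(p)$ compact with a strong Slater point.*

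The proofs of (b) and (c) use the classical constraint and lexicographic scalarizations [5]. The growing convex hulls in (b) are related to the construction of utilities from finite data [12]. The connectedness argument in (c) is of the kind used for efficient sets in [13].

**Proof of (a).** Assume (A) and (B). Let $x$ be a strict solution and let $p_k\to p$. By (A) and Lemma 2.2, there are $x_k\in C(p_k)$, for large $k$, with $x_k\to x$. Lemma 2.3 applies to every open ball about $x$, so $x\in\operatorname{Li}\mathcal S(p)$. Since the lower limit is closed, (B) gives $\mathcal S(p)\subset\operatorname{Li}\mathcal S(p)$.

Conversely, if $\mathcal S$ is lsc at $p$, then $\mathcal S(p)\subset\operatorname{Li}\mathcal S(p)\subset\operatorname{Li}C(p)=C_0(p)$. □

**Proof of (b).** We may take $K=\mathbb R^m_+$. Suppose that $\mathcal S$ is lsc at $p$. By (a) and Lemma 2.4, it suffices to prove:

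$$\text{if a closed ball }D\text{ contains no section, then }\operatorname{int}D\cap\operatorname{Li}\mathcal S(p)=\emptyset.\tag{3.1}$$

This is clear if $C(p)\cap D=\emptyset$, so assume otherwise. Fix $\varepsilon>0$ and a closed ball $E$ with $D\subset\operatorname{int}E$. We shall construct chains satisfying the hypothesis of Lemma 2.5. Letting $E$ exhaust $\mathbb R^n$ and $\varepsilon\to0$ then gives (3.1).

Put $X:=C(p)\cap E$ and $A_i(t):=\{x\in E\mid f_i(x)\le t\}$. Since sections are convex and $D\subset\operatorname{int}E$,

$$\Sigma_p(x)\cap E\not\subset D\qquad\forall x\in X.\tag{3.2}$$

Choose $\varepsilon$-grids $\Gamma_i$ for $f_i$, $i\ge2$. For $c\in\Gamma_2\times\dots\times\Gamma_m$ put

$$X_c:=\{x\in X\mid f_i(x)\le c_i,\ i=2,\dots,m\}.$$

When $m=1$, there is a single such set, namely $X$. For nonempty $X_c$, let $w(c)$ be the lexicographic minimum of the compact set $f(X_c)$. List the distinct values obtained as

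$$w^1<_{\rm lex}\dots<_{\rm lex}w^N.$$

Each $w^k$ is a minimal point of $f(X)$ for $\le$. Hence the compact set $F_k:=\{x\in X\mid f(x)=w^k\}$ equals $\Sigma_p(x)\cap E$ for each of its points. By (3.2), $F_k\not\subset D$. Choose an $\varepsilon$-grid $\Gamma_1$ for $f_1$ containing all the numbers $w_1^k$.

**Case 1:** *$f_1,\dots,f_r$ are semistrictly quasiconvex, where $r:=\max\{1,m-1\}$.* After ordering the components suitably at the outset, this covers $m\ge3$.

Let a hat denote the first $r$ coordinates of a vector. Two minimal points with the same first $r$ coordinates are comparable, hence equal. So $\hat w^1<_{\rm lex}\dots<_{\rm lex}\hat w^N$.

Pick $z_k\in F_k\setminus D$. Let $t_k$ be the level of $\Gamma_1$ preceding $w_1^k$, and put

$$Q_k:=\operatorname{conv}\big(A_1(t_k)\cup\{z_1,\dots,z_k\}\big).$$

These sets increase with $k$, and $A_1(t_k)\subset Q_k\subset A_1(w_1^k)$. Together with the sets $A_1(t)$, $t\in\Gamma_1$, they therefore form an $\varepsilon$-chain $\mathcal Q_1$. For $i\ge2$ take $\mathcal Q_i:=\{A_i(t)\mid t\in\Gamma_i\}$. Lemma 2.6 gives

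$$Q_k\subset\{x\mid\hat f(x)<_{\rm lex}\hat w^k\}\cup\{z_k\}.\tag{3.3}$$

Let $x\in C(p)\cap D$. For $i\ge2$, let $c_i$ be the least level of $\Gamma_i$ with $c_i\ge f_i(x)$, and let $w(c)=w^k$. Then $z_k\in A_i(c_i)=\mathcal Q_i[x]$ for $i\ge2$. Since $x\in X_c$, we have $\hat f(x)\ge_{\rm lex}\hat w^k$. Also $x\ne z_k$, so (3.3) gives $x\notin Q_k$. As $z_k\in Q_k$, the point $z_k$ beats $x$.

This proves (3.1) in Case 1. The lower semi-continuity of $\mathcal S$ was not used.

**Case 2:** *$m\le2$ and $f$ is arbitrary.*

Let $x\ne z$ and $f(x)=f(z)=w$. Say that $x$ *screens* $z$ if for every $i$ there is a point $a_i$ with $f_i(a_i)<w_i$ and $x\in(z,a_i)$. In that situation, for $z'$ near $z$, the point $x$ lies between $z'$ and a point near $a_i$. Quasiconvexity then forces $f_i(z')\ge w_i$. Consequently the convex function

$$d_i:=\operatorname{dist}(\cdot,\{f_i<w_i\})$$

is positive at $z$, and it vanishes at $a_i$. So screening implies

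$$f\ge w\ \text{ near }z,\qquad d_i(x)<d_i(z)\ \text{ for every }i.\tag{3.4}$$

*Claim 1. No feasible point screens an efficient solution.*

Suppose that $x\in C(p)$ screens $z\in\mathcal S(p)$. By (3.4), there is a closed ball $D'$ about $z$ on which $f\ge w$ and $d_1>d_1(x)$. Take any closed ball $E'\supset D'\cup\{x\}$ and any $\varepsilon'>0$. Form $\varepsilon'$-chains in $E'$ consisting of sublevel sets, with $w_1$ among the levels of $f_1$. Insert into the first chain the set

$$\{y\in E'\mid f_1(y)\le w_1,\ d_1(y)\le d_1(x)\}.$$

The result is still a chain, because this set contains every sublevel set below $w_1$ and lies in the one at $w_1$. The inserted set contains $x$ and misses $D'$. Since $f(x)\le f$ on $D'$, the point $x$ beats every point of $D'$. As $E'$ and $\varepsilon'$ are arbitrary, Lemma 2.5 gives $z\notin\operatorname{Li}\mathcal S(p)$, a contradiction.

*Claim 2. Each $F_k$ contains a point $z_k\notin D$ that is screened by no point of $F_k$.*

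If $F_k\subset\mathcal S(p)$, any point of $F_k\setminus D$ will do, by Claim 1. Otherwise there is $y\in C(p)$ with $f(y)\le w^k$ and $f_i(y)<w_i^k$ for some $i$. Minimality of $w^k$ gives $y\notin E$.

Join $y$ to a minimizer on $F_k$ of $d_i=\operatorname{dist}(\cdot,\{f_i<w_i^k\})$. The segment meets $\partial E$ at a point $z_k$, and $z_k\notin D$. We have $z_k\in X$ and $f(z_k)\le w^k$, so $z_k\in F_k$. Since $d_i$ is convex and $d_i(y)=0$, the point $z_k$ also minimizes $d_i$ on $F_k$. The claim follows from (3.4).

We now build the chains. If $m=2$, add the numbers $w_2^k$ to $\Gamma_2$, keeping the list $w^1,\dots,w^N$ unchanged. Let $t_i^k$ be the level of $\Gamma_i$ preceding $w_i^k$, and put

$$Q_i^k:=\operatorname{conv}\big(A_i(t_i^k)\cup\{z_k\}\big)\subset A_i(w_i^k).$$

Because $m\le2$, distinct minimal points differ in every coordinate. Thus at most one $Q_i^k$ is inserted between two consecutive levels. The sets $Q_i^k$ and $A_i(t)$, $t\in\Gamma_i$, form an $\varepsilon$-chain $\mathcal Q_i$. Each member of it either lies in $A_i(t_i^k)$ or contains $Q_i^k$.

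Let $x\in C(p)\cap D$. There is $k$ such that

$$x\notin A_i(t_i^k)\quad\text{for every }i.\tag{3.5}$$

For $m=1$, take $k=1$. For $m=2$, let $c$ be the least level of the enlarged grid $\Gamma_2$ with $c\ge f_2(x)$. If $c$ is an original level, choose $k$ with $w^k=w(c)$. If not, choose $k$ with $w_2^k=c$. In both cases $w_2^k\le c$ and $w_1^k\le f_1(x)$; in the second case the latter inequality comes from the minimality of $w^k$. This gives (3.5).

By (3.5), $z_k\in Q_i^k\subset\mathcal Q_i[x]$ for all $i$. Suppose that $x\in Q_i^k$ for all $i$. Then $f(x)\le w^k$, so $x\in F_k$. Since $x\neq z_k$, (3.5) shows that $x\in(z_k,a_i)$ for some $a_i\in A_i(t_i^k)$, for every $i$. So $x$ screens $z_k$, contrary to Claim 2. Hence $z_k$ beats $x$, and (3.1) follows. □

**Proof of (c).** The extreme rays of $K^*$ generate $K^*$ and span $\mathbb R^m$. Since $K$ is not simplicial, there are more than $m$ of them. Choose a minimal linearly dependent family of pairwise nonproportional extreme directions. It has at least three members. Extend two of them to a basis of extreme directions, and use this basis as coordinates $y_1,\dots,y_m$. Then $K\subset\mathbb R^m_+$, and the forms $y_1,y_2$ belong to the dependent family.

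*The problem.* For $\|y\|=1$ put $\beta(y):=\max\{0,\min_i(-y_i)\}$ and

$$\Phi(y):=\begin{cases}\{\beta(y)\}&\text{if }y_1>y_2,\\ [-\beta(y),\beta(y)]&\text{if }y_1=y_2,\\ \{-\beta(y)\}&\text{if }y_1<y_2.\end{cases}$$

The graph $Z$ of $\Phi$ is compact. It contains a vertical segment and projects onto the unit sphere, so $\Omega:=\operatorname{conv}Z$ has nonempty interior in $\mathbb R^{m+1}$. Let $\gamma$ be the gauge of $\Omega$ about an interior point, minus $1$. Define

$$f(y,u):=y,\qquad g(x,t):=\gamma(x).$$

Then $C(p)=C_0(p)=\Omega$, the strong Slater points form $\operatorname{int}\Omega$, and $f(\operatorname{int}\Omega)$ is the open unit ball.

Points of the sphere are extreme points of the ball, so the fibre of $\Omega$ over such a point $y$ is $\{y\}\times\Phi(y)$. No point over the open ball is efficient, so $\mathcal S(p)\subset Z$. Every point of $Z$ with $\beta(y)>0$ is efficient, because $K\subset\mathbb R^m_+$. All strict solutions lie in the closed set $\{(y,u)\in Z\mid |u|=\beta(y)\}$. The efficient solution $(-m^{-1/2}(1,\dots,1),0)$ does not, so (B) fails.

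*Lower semi-continuity.* Let $p_k=(f^k,g^k)\to p$. By the proof of (a), every strict solution is a limit of points of $\mathcal S(p_k)$. Such limits form a closed set. It is therefore enough to treat a point $(\bar y,\bar u)\in Z$ with $\bar y_1=\bar y_2$ and $|\bar u|<\beta(\bar y)$.

Choose $R$ with $\Omega\subset B(0,R)$. For large $k$, the convex set $C(p_k)$ contains a fixed interior point of $\Omega$ and misses the sphere of radius $R$. Hence it lies in $R\mathbb B$. By [2], all components $f_i^k$ are quasiconvex. By [2] and Lemma 2.7, applied to the dependent family, for large $k$,

$$f_1^k\text{ and }f_2^k\text{ are semistrictly quasiconvex on }R\mathbb B.\tag{3.6}$$

For $c$ near $\bar y_2$, let $y(c)$ be the point of the sphere with $y_1(c)<0$, $y_2(c)=c$ and $y_i(c)=\bar y_i$ for $i\ge3$. The difference $y_1(c)-y_2(c)$ has the sign of $\bar y_2-c$.

Replacing the $j$th coordinate of $\bar y$ by $0$ and slightly decreasing the others gives a point of the open unit ball. We can therefore choose $x^1,\dots,x^m\in\operatorname{int}\Omega$ and an interval $J=[\bar y_2-\eta,\bar y_2+\eta]$ such that

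$$\beta(y(c))>|\bar u|,\qquad f_i(x^j)<y_i(c)\qquad(c\in J,\ i\ne j).\tag{3.7}$$

For large $k$, all $x^j$ belong to $C(p_k)$, and (3.7) holds with $f^k$ in place of $f$. For $c\in J$ put

$$X_k(c):=\{x\in C(p_k)\mid f_i^k(x)\le y_i(c),\ i\ge2\},\qquad M_k(c):=\operatorname*{argmin}_{X_k(c)}f_1^k.$$

Since $x^1\in X_k(c)$, the set $M_k(c)$ is nonempty, compact and convex.

*Step 1. If, along a subsequence, $c_k\to c$ in $J$, $x_k\in M_k(c_k)$ and $x_k\to x$, then $x\in\{y(c)\}\times\Phi(y(c))$.*

The point $x$ belongs to $X(c):=\{x'\in\Omega\mid f_i(x')\le y_i(c),\ i\ge2\}$. For $x'\in X(c)$ and $\tau\in(0,1)$, the point $(1-\tau)x'+\tau x^1$ is interior to $\Omega$ and satisfies these inequalities strictly. So it lies in $X_k(c_k)$ for large $k$. Letting $k\to\infty$ and then $\tau\to0$ gives $f_1(x)\le f_1(x')$.

All coordinates of $y(c)$ are negative. Hence $y(c)$ is the only minimizer of $y_1$ on $\{y\mid\|y\|\le1,\ y_i\le y_i(c),\ i\ge2\}$, and $f(x)=y(c)$.

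*Step 2. For large $k$, one has $M_k(c)\subset\mathcal S(p_k)$ for all $c\in J$.*

By Step 1, (3.7) and compactness, for large $k$ we have $f_1^k(x^j)<f_1^k(x)$ for all $j\ge2$, $c\in J$ and $x\in M_k(c)$. Suppose that such an $x$ had $f_j^k(x)<y_j(c)$ for some $j\ge2$. A short step from $x$ toward $x^j$ would stay in $X_k(c)$ and, by (3.6), strictly decrease $f_1^k$. This is impossible.

So $f_j^k=y_j(c)$ on $M_k(c)$ for all $j\ge2$, and $f^k$ is constant on $M_k(c)$. Since $K\subset\mathbb R^m_+$, the section at any point of $M_k(c)$ lies in $M_k(c)$. These points are therefore efficient.

*Step 3. For large $k$, the set $\bigcup_{c\in J}M_k(c)$ is connected.*

Fix $k$. Let $c_l\to c$, $x_l\in M_k(c_l)$ and $x_l\to x$. Then $x\in X_k(c)$. For $x'\in X_k(c)$ and $\tau\in(0,1)$, quasiconvexity and (3.6) give $f_2^k((1-\tau)x'+\tau x^1)<c$. The other constraints do not depend on $c$, so this point lies in $X_k(c_l)$ for large $l$. Letting $l\to\infty$ and then $\tau\to0$ gives $f_1^k(x)\le f_1^k(x')$.

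Thus $M_k$ has compact graph and is upper semi-continuous. Its values are nonempty and connected, and $J$ is connected. The assertion follows.

By Step 1, for large $k$ we have $u>\bar u$ on $M_k(\bar y_2-\eta)$ and $u<\bar u$ on $M_k(\bar y_2+\eta)$. Step 3 gives $c_k\in J$ and $x_k\in M_k(c_k)$ with last coordinate $\bar u$. Step 2 gives $x_k\in\mathcal S(p_k)$. By Step 1, every cluster point of $(x_k)$ has the form $(y(c),\bar u)$ with $\bar u\in\Phi(y(c))$. The first inequality in (3.7) forces $c=\bar y_2$. Hence $x_k\to(\bar y,\bar u)$, and $\mathcal S$ is lsc at $p$. □

The construction in Case 1 also identifies the points that survive all perturbations, whether or not $\mathcal S$ is lsc.

**Corollary 3.2.** *Let $K$ be simplicial, let $p=(f,g)\in P$ satisfy* (A)*, and suppose that at least $\max\{1,m-1\}$ components of $f$ are semistrictly quasiconvex. Then*

$$\operatorname{Li}\mathcal S(p)=\{\bar x\mid\text{every neighborhood of }\bar x\text{ contains }\Sigma_p(x)\text{ for some }x\in C(p)\}.$$

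**Proof.** The inclusion $\subset$ is (3.1), which Case 1 proves without lower semi-continuity. Conversely, suppose that an open ball $O$ contains a section. That section contains an efficient solution $x$, and $\Sigma_p(x)\subset O$. By (A) and Lemmas 2.2 and 2.3, the set $\mathcal S(p_k)$ eventually meets $O$ whenever $p_k\to p$. □

**Remark 3.3.** A $K$-convex map has convex components when $K$ is simplicial. So (b) and (c) show that (A) and (B) characterize lower semi-continuity at all parameters with $K$-convex objective, in all dimensions $n$, if and only if $K$ is simplicial.

Two questions are not settled here. We do not know whether (B) is necessary when $K$ is simplicial, $m\ge3$, and two or more components are not semistrictly quasiconvex. For non-simplicial cones we give no necessary and sufficient condition. Part (a) applies in both situations.

In the first example below, both hypotheses of [3, Theorem 3.1] fail and Theorem 3.1 still gives lower semi-continuity.

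**Example 3.4.** Let $K=\mathbb R^2_+$, $x=(y,u)\in\mathbb R^2\times\mathbb R$, $f(y,u)=y$ and $\bar y=-(1,1)/\sqrt2$. Put

$$Z:=\Big\{\Big(y,\sin\frac1{\|y-\bar y\|}\Big)\ \Big|\ \|y\|=1,\ y\ne\bar y\Big\}\cup\big(\{\bar y\}\times[-1,1]\big).$$

This set is compact. Define $\gamma$ from $\Omega=\operatorname{conv}Z$ as in the proof of (c), and set

$$g(x,t):=\max\big\{\gamma(x),\ \min\{0,\,y_1-\tfrac12\}\big\}.$$

Then $C(p)=\Omega$ and $\mathcal S(p)=\{(y,u)\in Z\mid y\le0\}$. The set $C_0(p)$ contains every feasible point with $y_1<\frac12$ and none with $y_1>\frac12$. So (i) fails and (A) holds.

The solutions over $\bar y$ are not strict, so (ii) fails. Each of them is a limit of efficient solutions with $y\ne\bar y$, and those are strict. Hence (B) holds, and $\mathcal S$ is lsc at $p$.

The second example shows that convex perturbations cannot prove (b), even at a problem with a linear objective.

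**Example 3.5.** Let $K=\mathbb R^m_+$ with $m\ge2$, and define $p$ by the formulas in the proof of (c). Condition (B) fails, so $\mathcal S$ is not lsc at $p$, by (b).

However, the proof of (c) used the non-simplicial cone only to obtain (3.6). Consider any sequence $p_k\to p$ whose objectives have semistrictly quasiconvex components, for instance convex ones. The same proof shows that $\operatorname{dist}(x,\mathcal S(p_k))\to0$ for every $x\in\mathcal S(p)$. The instability of this problem is therefore detected only by objectives with flat pieces, such as those of Lemma 2.5.
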